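# COUNTING TO INFINITY IN ONE-WAY DISTRIBUTED DYNAMIC PROGRAMMING: A LOWER BOUND ON MESSAGE LENGTH

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much must be added to the messages of the asynchronous shortest path algorithm to make it converge quickly from arbitrary initial conditions. The networks are directed and have at most $n$ nodes, with positive integer lengths and distances at most $W$. Information crosses each link in one direction only, and relative speeds are unrestricted. Time is measured in periods during which every node and link acts at least once. Distances alone give convergence in $O(W)$ periods, and a hop count of $\log n$ further bits gives $O(n)$.

We prove that the hop count is nearly optimal. Consider any deterministic algorithm that converges from every initial condition and whose messages do not depend on who receives them. If it adds fewer than $\log n-2\log\log W-O(1)$ bits to the distance, it needs $\Omega(W)$ periods, even with distinct node names and unlimited memory. If nodes know their recipients and address them separately, the same holds below $\frac12\log n-\log\log W-O(1)$ added bits.

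## 1. Introduction

A routing algorithm runs while its data change, so it is valuable for it to recover from whatever its buffers happen to contain. Bertsekas [1] proved that asynchronous dynamic programming has this property, and that for shortest paths the recovery takes finite time. He also remarked that, when the initial estimates are too low, this time depends on the link lengths and is not polynomial. The effect is known as counting to infinity: an obsolete estimate circulates on a cycle and grows by only the length of the cycle on each turn.

The known remedies give up some of the algorithm's economy. Split horizon [2] treats recipients differently and removes only loops of two nodes. Other methods attach path information to each distance [3], [4], or coordinate updates by replies sent against the flow of estimates [5], [6]. In undirected networks with shared registers, a parent pointer and a few status bits give recovery from any state in $O(n)$ rounds [7]. Without replies, a simple remedy is to count hops and discard a route that has too many, a standard device in self-stabilization (see, e.g., [8]). It is sometimes asserted that information about the path is indispensable [9], but we know of no theorem saying how much is needed.

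The closest lower bounds are of two kinds. Those of [1] and [10] concern the running time of particular algorithms. Those of [11] and [12] show that $\Omega(\log n)$ bits per node are needed to certify a spanning tree. Bounds of the second kind count the entire label, and they cannot force anything to be added to a distance, because Bellman's equation already certifies the distances. We borrow from them the idea of splicing together networks that a node cannot tell apart.

This paper shows that the running time in [1] cannot be improved by more than a constant factor until the messages are almost long enough to hold a hop count. Section 2 defines the algorithms to which this applies, and Section 3 gives the timing model. Section 4 proves the lower bound, a nearly matching upper bound, and a weaker lower bound for separately addressed messages. It also shows that about $\log\log W$ added bits suffice when the cycles of the network are disjoint. The familiar example of a single loop therefore could not yield our result.

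## 2. Problem Formulation

Fix integers $n\ge3$ and $W\ge64$. Logarithms are to base 2, and $L=\lceil\log W\rceil$.

A *network* is a simple directed graph whose node set is a subset of $\{1,\dots,n\}$ containing the *destination* 1. No link leaves node 1. Each link $(i,j)$ has a length $a_{ij}\in\{1,\dots,W\}$. The shortest distance $J^*(i)$ from each node $i$ to node 1 is required to be at most $W$.

A link $(i,1)$ is called an *exit*. The destination has the known value 0 and takes no part in the computation. Every other link $(i,j)$ provides a *channel* $j\to i$ of length $a_{ij}$, on which $j$ sends to $i$. We then call $i$ a *listener* of $j$. Nothing below changes if all $n$ nodes must be present, since unused names can be given to nodes that have only an exit.

A *rule* consists of a set of $M$ possible messages and a deterministic update map, both of which may depend on $n$ and $W$. Each node has one receiving buffer for each incoming channel. It also has a *state*, made up of an estimate of its distance, a sending buffer, and a memory of any size. The update map produces a new state from the old state, the receiving buffers, and the node's *local data*. There are two classes of rules.

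1) In a *broadcast rule*, the local data of $i$ are its name and the endpoints and lengths of the links $(i,j)$. The sending buffer holds one message, which serves all listeners. This is the information pattern of [1].

2) In an *addressed rule*, the local data also include the names of the listeners, and the sending buffer holds a separate message for each.

Messages need not have any particular format. Since a distance occupies about $\log W$ bits, we regard $\log(M/W)$ as the number of added bits.

The following broadcast rules share one form. For each $d\in\{1,\dots,W\}$ choose a set $Q(d)\subset\{0,\dots,n-1\}$ containing 0. A message is either $\infty$ or a pair $(d,h)$ with $h\in Q(d)$. The destination is treated as always offering $(0,0)$. Node $i$ accepts a pair $(d,h)$ from $j$ if

$$h\le n-2,\qquad d+a_{ij}\le W. \tag{1}$$

It selects an accepted pair that minimizes $d+a_{ij}$, breaking ties by name. Its new estimate is $d'$ and its new message is $(d',h')$, where

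$$d'=d+a_{ij},\qquad h'=\max\{q\in Q(d') : q\le h+1\}. \tag{2}$$

If no pair is accepted, both are $\infty$.

**Example 1** (Distances Only): Let $Q(d)=\{0\}$. This is the algorithm of [1], with values above $W$ replaced by $\infty$. Here $M=W+1$.

**Example 2** (Hop Counts): Let $Q(d)=\{0,\dots,n-1\}$. Here $M=nW+1$.

**Example 3** (Rounded Hop Counts): Let

$$Q(d)=\{0\}\cup\{\lfloor d/2^s\rfloor \bmod n : s=0,\dots,L\}.$$

The hop count is rounded down to one of a few values that can be read off the distance. Here $M\le(L+2)W+1$.

## 3. A Model for Asynchronous Execution

We use the timing model of [1]. A computation reads a node's state and receiving buffers at the start of a time interval, and installs the new state at its end. A transmission reads a sending buffer at the start of an interval, and overwrites the receiving buffer of one channel at its end. Computations of one node do not overlap, nor do transmissions on one channel.

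**Assumption (A):** For some $P>0$, called the period, each node performs a complete computation and each channel a complete transmission within any time window of length $P$.

An *initial condition* specifies all states and receiving buffers at time 0. The ability to run without a reset is expressed as follows.

**Assumption (C):** For every network, every initial condition, and every timing satisfying (A), the estimate of each node $i\neq1$ equals $J^*(i)$ from some time on.

For the lower bounds we need only executions in which events occur one at a time. Call a finite sequence of events a *stage* if every node computes and every channel transmits in it. If successive stages are each given $P/2$ time units, then (A) holds.

Call an infinite sequence of events *fair* if every node computes and every channel transmits infinitely often. A fair sequence can be cut into stages, so (C) applies to it. This step uses the fact that (A) puts no upper limit on the speed of a node or channel.

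## 4. Analysis of Convergence Time

We begin with the lower bound for broadcast rules.

**Proposition 1:** Let a broadcast rule satisfy (C), and suppose that

$$M\le \frac{nW}{64L^2}. \tag{3}$$

Then there are a network, an initial condition, and a timing satisfying (A) for which some estimate is wrong at a time $t\ge WP/10$. The initial condition can be produced by letting the rule converge and then raising the length of one link from 1 to $W$.

The idea is that a node must eventually believe a message if some network, built from names other than its own, could keep sending it that message. When messages are short, a message that has passed through a small random set of nodes can usually also be produced without those nodes. They must therefore believe it again.

This argument fails at certain distance values. The following lemma lets a small network step over those values while still taking $\Omega(W)$ steps. Its stopping rule is in the manner of Riesz's rising sun lemma. From now on let $m=16L^2$.

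**Lemma:** Let $1\le N\le W$ and $c\ge0$ be integers. Let $G_1,\dots,G_m\subset\{1,\dots,N\}$ satisfy $\sum_k|G_k|\ge mN/2$. Then there are lengths $w_1,\dots,w_m\in\{1,\dots,N\}$, integers $x_0,\dots,x_\tau$, and indices $k_0,\dots,k_\tau$ such that $x_0=1$,

$$k_t\ne k_{t-1},\qquad x_t=x_{t-1}+c+w_{k_t}\in G_{k_t},\qquad t=1,\dots,\tau, \tag{4}$$

and

$$\tau+1\ge \frac{N}{4(c+1)}. \tag{5}$$

**Proof:** Let $f(y)$ be the fraction of indices $k$ with $y\in G_k$. Call an integer $b\ge1$ *open* if there is an integer $\rho\ge1$ with

$$b+\rho\le N,\qquad f(b+1)+\dots+f(b+\rho)\ge\rho/4,$$

and let $\rho(b)$ be the least such integer. Say that $k$ *serves* an open $b$ if $w_k\le\rho(b)$ and $b+w_k\in G_k$.

Choose the $w_k$ independently, by drawing $s$ uniformly from $\{1,\dots,L\}$ and then $w_k$ uniformly from $\{1,\dots,2^s\}$. For an open $b$, some $s$ in this range satisfies $\rho(b)\le2^s\le2\rho(b)$. Hence

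$$\sum_{k=1}^m\Pr\{k\text{ serves }b\}\ \ge\ \sum_{k=1}^m\frac{|G_k\cap(b,b+\rho(b)]|}{2\rho(b)L}\ \ge\ \frac m{8L}=2L .$$

For given $b$ and $k'$, the probability that no $k\ne k'$ serves $b$ is therefore at most $e^{1-2L}$. There are at most $2^L\cdot16L^2$ pairs $(b,k')$, and $2^L\cdot16L^2e^{1-2L}<1$ for $L\ge6$. So we can fix lengths for which every open $b$ is served by at least two indices. A length greater than $N$ serves no $b$, and we replace it by $N$.

Start with $x_0=1$ and $k_0=1$. As long as $b=x_{t-1}+c$ is open, choose $k_t\ne k_{t-1}$ serving $b$, and put $x_t=b+w_{k_t}$. This gives (4). By the minimality of $\rho(b)$,

$$\sum_{x_{t-1}<y\le x_t}f(y)\le c+\frac{w_{k_t}-1}4+1\le\frac{x_t-x_{t-1}}4+c+1 .$$

When the process stops, $x_\tau+c$ is not open, so the sum of $f$ over $(x_\tau,N]$ is at most $c+(N-x_\tau)/4$. Adding these bounds and $f(1)\le1$ gives $N/2\le N/4+(\tau+1)(c+1)$, which is (5). Q.E.D.

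**Proof of Proposition 1:** For a name $u\ne1$ and a set $B\subset\{2,\dots,n\}$, let $R(u,B)$ be the set of pairs $(d,\mu)$, with $d\le W-1$, that have a *witness* of the following kind. The witness is a network with nodes in $B\cup\{1,u\}$ and $J^*(u)=d$, together with a fair execution in which the sending buffer of $u$ holds $\mu$ infinitely often. The set $R(u,B)$ is nondecreasing in $B$.

We first show that

$$|R(u,B)|\le M\quad\text{if some name } v \text{ lies outside } B\cup\{1,u\}. \tag{6}$$

Add $v$ to a witness for $(d,\mu)$, with the single link $(v,u)$ of length 1. Start $v$ in a fixed state with $\mu$ in its receiving buffer, and let $u$ transmit to $v$ only when it holds $\mu$. This can be done fairly. The successive estimates of $v$ depend on the witness only through $\mu$, and by (C) they converge to $d+1$. Thus $\mu$ determines $d$, which proves (6).

The set $R(u,\emptyset)$ contains a pair for each $d=1,\dots,W-1$, since $u$ may have just an exit of length $d$. So $M\ge W-1$, and (3) gives $n\ge63L^2$. Put $r=\lfloor(n-2)/m\rfloor$. Since $m+1\le n/3$, we have $r\ge n/(24L^2)$, and hence

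$$M/r\le 3W/8\le (W-1)/2. \tag{7}$$

*Choice of names.* Order the names $2,\dots,n$ at random, and independently choose $j$ uniformly from $\{0,\dots,r-1\}$. Let $K=\{u_1,\dots,u_m\}$ consist of the first $m$ names, and let $A$ consist of the next $jm$.

Let $\varphi_u(s)$ be the average of $|R(u,B)|$ over the $s$-element subsets $B$ of $\{2,\dots,n\}\setminus\{u\}$. It is nondecreasing in $s$, and by (6) it is at most $M$ for $s\le n-3$. Given $u_k=u$ and $j$, the sets $A$ and $(A\cup K)\setminus\{u\}$ are uniformly distributed subsets of sizes $jm$ and $jm+m-1\le n-3$. Therefore

$$E\big\{|R(u_k,A\cup K)\setminus R(u_k,A)|\ \big|\ u_k=u\big\}=\frac1r\sum_{j=0}^{r-1}\big[\varphi_u(jm+m-1)-\varphi_u(jm)\big]\le\frac Mr. \tag{8}$$

Fix an outcome in which these $m$ set differences have total size at most $mM/r$. Let $G_k$ be the set of $d\in\{1,\dots,W-1\}$ such that, for all $\mu$,

$$(d,\mu)\in R(u_k,A\cup K)\ \Longrightarrow\ (d,\mu)\in R(u_k,A). \tag{9}$$

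By (7), the Lemma applies with $N=W-1$ and $c=0$. Let $w_k$, $x_t$, $k_t$ and $\tau$ be as it provides.

*The network.* Let $X$ have node set $K\cup\{1\}$. Each $u_k$ has an exit of length $W$ and a link of length $w_k$ to every other node of $K$. All nodes of $K$ then have distance $W$. We shall reach in turn, for $t=1,\dots,\tau$, the following situation:

$$u_{k_t}\text{ has estimate }x_t\text{ and holds a message }\mu\text{ with }(x_t,\mu)\in R(u_{k_t},A). \tag{10}$$

To obtain (10) for $t=1$, shorten the exit of $u_{k_0}$ to length 1 and run any fair execution. The distance of $u_{k_1}$ is now $1+w_{k_1}=x_1$. Stop when all estimates have converged and $u_{k_1}$ holds a message that it would hold infinitely often. This execution is itself a witness, so (9) gives (10). Restore the exit to length $W$, and call this moment time 0.

*One stage.* Suppose that (10) holds for $t-1$, with message $\mu$. Write $u=u_{k_{t-1}}$ and $v=u_{k_t}$, and let $u$ transmit $\mu$ to all its listeners. Consider the infinite continuation $\sigma$ in which $u$ is idle, while the nodes of $K\setminus\{u\}$ and the channels between them act in cyclic order.

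Let $Z$ be a witness for $(x_{t-1},\mu)\in R(u,A)$. It uses no name in $K\setminus\{u\}$. We may thus form a network $Y$ by adding those nodes to $Z$, each with the links it has in $X$. A path from $v$ to the destination in $Y$ either uses an exit of length $W$ or passes through $u$. The distance of $v$ in $Y$ is therefore

$$\min\{W,\ w_{k_t}+x_{t-1}\}=x_t .$$

Start the added nodes with their present states and buffers, and interleave $\sigma$ with the execution of $Z$. Infinitely often, at moments when $u$ holds $\mu$, let it transmit to the added nodes. These transmissions change no buffer. The result is a fair execution of $Y$ in which the added nodes behave exactly as in $\sigma$.

By (C), the estimate of $v$ in $\sigma$ is eventually $x_t$. Let $\mu'$ be a message that $v$ holds infinitely often in $\sigma$. Then $Y$ is a witness for $(x_t,\mu')\in R(v,A\cup K)$. Since $x_t\in G_{k_t}$, we get $(x_t,\mu')\in R(v,A)$.

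In $X$, follow $\sigma$ for at least one full cycle, and stop when $v$ has estimate $x_t$ and holds $\mu'$. Then let $u$ compute and let every channel transmit, which leaves the state of $v$ unchanged. We have completed a stage and established (10) for $t$.

Give each stage $P/2$ time units, and continue with arbitrary stages after the last one. At time $(\tau-1)P/2$ some estimate equals $x_\tau<W$. By (5), this time is at least $(W-9)P/8\ge WP/10$. Q.E.D.

The next result shows that the time in Proposition 1 is of the right order, and that the threshold (3) is within a factor $O(L^2)$ of the best possible. Parts (a) and (b) are essentially known and are included for comparison.

**Proposition 2:** The rules of Examples 1–3 satisfy (C). Under (A), from any initial condition, all estimates are correct from the following times on:

(a) $(4W+2)P$ for Example 1;

(b) $4nP$ for Example 2;

(c) $8n^2P$ for Example 3, provided that the directed cycles of the network are pairwise node-disjoint.

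**Proof:** A *chain* is a sequence of finite messages at successive nodes, each accepted under (1) and transformed into the next by (2). Let $\Lambda$ be the largest possible number of links in a chain. Since $d$ increases along a chain, $\Lambda\le W$.

By (A), a finite message in a sending buffer at time $t\ge2P$ was computed either from the destination's pair, or from a message that was in a sending buffer at some time no earlier than $t-2P$. Put $t_0=2(\Lambda+1)P$. For $t\ge t_0$, tracing such a message backward must reach the destination, since otherwise we would obtain a chain of $\Lambda+1$ links. So from time $t_0$ on, each message $(d,h)$ of a node $i$ comes from a walk from $i$ to node 1 that has length $d$ and at least $h$ links. In particular $d\ge J^*(i)$.

We claim that if $i$ has a shortest path of $k$ links, then its message has $d=J^*(i)$ from time $t_0+2kP$ on. Let $j$ be the next node of the path. By induction, or directly if $j=1$, the latest computation of $i$ read a pair $(J^*(j),h)$ from $j$. The corresponding walk is a shortest path, and it avoids $i$ because $J^*(i)>J^*(j)$. Thus $h\le n-2$ and the pair is accepted, which proves the claim. All estimates are therefore correct from time

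$$2\big(\Lambda+1+\min\{n-1,W\}\big)P \tag{11}$$

on. This gives (C) and (a). In Example 2 the count $h$ increases on each link, so $\Lambda\le n-1$ and (b) follows.

In case (c), each strongly connected component is a single node or a single cycle. Consider the part of a chain that lies on a cycle of $\ell$ links whose largest length is $a$. Choose $s$ with $2^{s-1}<a\le2^s$, and put $q=\lfloor d/2^s\rfloor$. Then $q$ grows by 0 or 1 on each link, and by at least 1 in any $2\ell$ consecutive links.

Within $2\ell(n-1)$ links we reach $q\equiv0\pmod n$. From then on (2) preserves the inequality $h\ge q\bmod n$, because $q\bmod n$ always belongs to $Q(d)$. Within another $2\ell(n-1)$ links we have $h=n-1$, and the chain ends. Summing over the cycles and the links between components gives $\Lambda\le4n(n-1)+n-1$, and (11) yields (c). Q.E.D.

The proof of Proposition 1 does not extend to addressed rules, because a single bit can then mean "my route passes through you." We overcome this by using only acyclic witnesses, at the cost of a factor 2 in the number of added bits.

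**Proposition 3:** Let an addressed rule satisfy (C) on acyclic networks, and suppose that

$$M\le\frac{\sqrt n\,W}{200L}. \tag{12}$$

Then there are a network, an initial condition, and a timing satisfying (A) for which some estimate is wrong at a time $t\ge(W/100-1)P$.

**Proof:** Assign a message to every channel of an acyclic network. Call the assignment *steady* if each node, computing repeatedly from some state with its receiving buffers fixed at the assigned messages, infinitely often holds all its assigned outgoing messages at once. For a node without listeners this is true from every state. If nodes transmit only at such moments, we obtain a fair execution in which no receiving buffer changes. By (C), the estimate of each node in its repeated computation is eventually its distance.

A *witness* for $(d,\mu)$ on a channel $i\to j$, where $d\le W-1$, is now an acyclic network with a steady assignment such that:

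1) $J^*(i)=d$, and the channel $i\to j$ carries $\mu$;

2) the *terminal* $j$ has no listeners, and its only link is $(j,i)$, of length 1.

Let $R(i\to j,B)$ be the set of pairs that have a witness with nodes in $B\cup\{1,i,j\}$. Starting the terminal in a fixed state shows that $\mu$ determines $d$, so this set has at most $M$ elements. A node $i$ having only an exit gives a pair in $R(i\to j,\emptyset)$ for every $d\le W-1$. Thus $M\ge W-1$, and (12) implies $\sqrt n\ge196L$.

*The network.* Besides the destination, $X$ has a set $K$ of $g=2m+4$ nodes, with channels

$$v\to u,\qquad u\to p_k\to q_k\to z\quad(k=1,\dots,m),\qquad z\to y\to v .$$

The channel $u\to p_k$ has length $w_k$, and all other channels have length 1. Every node of $K$ has an exit of length $F$, so its distance is $F$. Write $e$ for $v\to u$ and $e'$ for $z\to y$. It remains to choose the names, the $w_k$, and $F$.

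Put $r=\lfloor\sqrt{(n-1)/g}\rfloor$. Since $g\le33L^2$, we have $r\ge\sqrt n/(6L)-1\ge\sqrt n/(8L)$. Order the names $2,\dots,n$ at random, and choose $j,j'$ independently and uniformly from $\{0,\dots,r-1\}$. Give the first $g$ names to the nodes of $K$ in a fixed order. Let $D$ consist of the first $rg$ names, $A'$ of the $j'g$ names following $K$, and $A$ of the $jrg$ names following $D$. Then $A'\cup K\subset D$ and $A\cap D=\emptyset$.

For a channel $\gamma$ of $X$, define

$$\Delta(\gamma)=R(\gamma,A\cup D)\setminus R(\gamma,A),\qquad \Delta'(\gamma)=R(\gamma,A'\cup K)\setminus R(\gamma,A').$$

Condition on the names of the two ends of $\gamma$. The telescoping sum in (8), with blocks of size $rg$ and $g$ respectively, shows that each of these sets has expected size at most $M/r$. We can therefore fix an outcome with

$$\frac1m\sum_k|\Delta(q_k\to z)|+|\Delta(e)|+|\Delta(e')|+|\Delta'(e)|+|\Delta'(e')|\le\frac{5M}r\le\frac W5. \tag{13}$$

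Let $N=\lfloor W/2\rfloor$. By (13) there is an $F\in\{N+1,\dots,W-1\}$ that does not occur as a distance in $\Delta'(e)$ or $\Delta'(e')$. Let $G_k$ be the set of $x\in\{1,\dots,N\}$ such that $x-3$, $x-2$ and $x$ do not occur as distances in $\Delta(q_k\to z)$, $\Delta(e')$ and $\Delta(e)$ respectively. Since $W/5\le N/2$, the Lemma applies with $c=5$. It supplies the $w_k$, together with $x_t$, $k_t$ and $\tau$.

*One stage.* To *settle* a node is to let it compute with its receiving buffers fixed, at least once, until two conditions hold. Its sending buffer has contents that would recur infinitely often, and its estimate has reached its final value if it has one.

We maintain the following situation after stage $t$. The receiving buffer of $e$ holds a message $\eta$, and the sending buffer of $e$ holds a message $\mu$, with

$$(F,\eta)\in R(e,A'),\qquad (x_t,\mu)\in R(e,A). \tag{14}$$

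For $t=0$, choose the initial condition using pairs in $R(e,\emptyset)$. Now assume (14) for $t-1$, and put $k=k_t$. Below we extend witnesses by replacing the terminal with nodes of $X$, which keep their local data and the messages on which they have just settled. This preserves steadiness, because no other node of the witness has its local data or incoming messages changed.

1) Settle $u$, all the $p_l$, all the $q_l$, and $z$, in this order, letting each transmit on all its channels. Extend a witness for $(F,\eta)\in R(e,A')$ by these nodes, with $y$ as the new terminal, and call the result $Y$. It shows that the message $\eta'$ now received by $y$ satisfies $(F,\eta')\in R(e',A'\cup K)$. By the choice of $F$, this pair is in $R(e',A')$.

2) Transmit $\mu$ on $e$. Settle $u$, $p_k$ and $q_k$ in turn, transmitting only along $u\to p_k\to q_k\to z$. Extend a witness for $(x_{t-1},\mu)\in R(e,A)$ by these three nodes, with terminal $z$, and include the other $p_l$ as nodes without listeners. In this network $q_k$ has distance $x_{t-1}+w_k+2=x_t-3$. Since $x_t\in G_k$, this distance and the message just sent by $q_k$ also have a witness $Z$ with nodes in $A\cup\{1,q_k,z\}$.

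3) Settle $z$ without transmitting, and let $\mu'$ be its message. Delete $q_k$ from $Y$, leaving $p_k$ without listeners. What remains shares only the names 1 and $z$ with $Z$. Join the two networks, giving $z$ its local data from $X$ and assigning $\mu'$ to $e'$. The messages assigned to the channels into $z$ are exactly those in its actual buffers, so the assignment is steady. The joined network is acyclic, and $z$ has distance $x_t-2$ in it. Hence $(x_t-2,\mu')\in R(e',A\cup D)$. Since $x_t\in G_k$, this pair is in $R(e',A)$.

4) The receiving buffer of $y$ still holds $\eta'$. Settle $y$ and then $v$, letting each transmit. Extend a witness for $(F,\eta')\in R(e',A')$ by $y$ and $v$, with terminal $u$. The message now received by $u$, paired with $F$, lies in $R(e,A'\cup K)$ and therefore in $R(e,A')$.

5) Transmit $\mu'$ on $e'$. Settle $y$, let it transmit, and settle $v$ without transmitting. Extend a witness for $(x_t-2,\mu')\in R(e',A)$ by $y$ and $v$, with terminal $u$. The message held by $v$, paired with $x_t$, lies in $R(e,A\cup D)$ and therefore in $R(e,A)$. The estimate of $v$ is $x_t$, its distance in this extension.

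Every node has computed, every channel has transmitted, and (14) holds for $t$. Give each stage $P/2$ time units, and continue with arbitrary stages after the last one. At time $\tau P/2$ the estimate of $v$ is $x_\tau\le N<F$. By (5), $\tau\ge(W-1)/48-1$, so this time is at least $(W/100-1)P$. Q.E.D.

If the update map ignores the node's own state, as in Examples 1–3, one computation settles a node. The execution just constructed then has at most two computations per node in each stage. For such rules the delay in Proposition 3 does not require any node to compute many times per period.

## 5. Conclusions

The nonpolynomial running time noted in [1] is shared by every deterministic broadcast rule that recovers from arbitrary initial conditions and sends at most $\log W+\log n-2\log L-6$ bits per message. All such rules need $\Omega(W)$ periods, while $2\log L+O(1)$ further bits bring the time down to $O(n)$. The comparison is informative when $\log^2W\ll n\ll W$. For example, when $\log W$ is about $\log^2n$, convergence in time polynomial in $n$ and $\log W$ requires $(1-o(1))\log n$ added bits, and the hop count attains this.

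For addressed rules, the number of added bits needed in the same range lies between $(\frac12-o(1))\log n$ and $\log n+O(1)$. We have not closed this gap. The lower bounds also do not cover randomized rules, rules that rely on known bounds on relative speeds or on correctly initialized memory, or networks in which every channel is guaranteed a return channel.

## References

[1] D. P. Bertsekas, "Distributed Dynamic Programming", 20th IEEE Conference on Decision and Control, 1981; IEEE Trans. on Automatic Control, Vol. AC-27, 1982.

[2] C. Hedrick, "Routing Information Protocol", RFC 1058, 1988.

[3] C. Cheng, R. Riley, S. P. R. Kumar, and J. J. Garcia-Luna-Aceves, "A Loop-Free Extended Bellman-Ford Routing Protocol without Bouncing Effect", Proc. ACM SIGCOMM, 1989.

[4] M. L. Daggitt and T. G. Griffin, "Formally Verified Convergence of Policy-Rich DBF Routing Protocols", arXiv:2106.01184.

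[5] J. M. Jaffe and F. H. Moss, "A Responsive Distributed Routing Algorithm for Computer Networks", IEEE Trans. on Communications, Vol. COM-30, 1982.

[6] J. J. Garcia-Luna-Aceves, "Loop-Free Routing Using Diffusing Computations", IEEE/ACM Trans. on Networking, Vol. 1, 1993.

[7] S. Devismes, D. Ilcinkas, and C. Johnen, "Self-Stabilizing Disconnected Components Detection and Rooted Shortest-Path Tree Maintenance in Polynomial Steps", Discrete Mathematics and Theoretical Computer Science, Vol. 19, 2017.

[8] A. Arora and M. G. Gouda, "Distributed Reset", IEEE Trans. on Computers, Vol. 43, 1994.

[9] S. Varadarajan et al., "Reinforcing Reachable Routes", arXiv:cs/0207073.

[10] S. Devismes and C. Johnen, "Silent Self-stabilizing BFS Tree Algorithms Revised", arXiv:1509.03815.

[11] S. Dolev, M. G. Gouda, and M. Schneider, "Memory Requirements for Silent Stabilization", Acta Informatica, Vol. 36, 1999.

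[12] A. Korman, S. Kutten, and D. Peleg, "Proof Labeling Schemes", Distributed Computing, Vol. 22, 2010.
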